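\documentclass[aps,pre,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An entropic barrier of depth-independent height for shallow quantum algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that shallow quantum algorithms solve two hard random constraint satisfaction problems with exponentially small probability, at a rate that does not decay with depth. The result covers all algorithms that access an $N$-variable formula through at most $\frac15\log_2N$ parallel sweeps, QAOA with as many layers and angles optimized on each instance, and quantum annealing with a bounded, instance-independent schedule of duration $o(\sqrt{\ln N})$. For random $k$-SAT with $k$ a large constant, the rate is positive at all clause densities above $6\cdot2^k(\ln k)^3/k$, and at the satisfiability threshold the mean success probability is at most $2^{-0.22N}$. For planted 3-regular 3-XORSAT the success probability is at most $e^{-N/400}$ on almost all instances. The barrier is a level set of a conditional entropy operator built from Young diagrams.
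\end{abstract}

\maketitle

\section{Introduction}

Heuristics for hard random constraint satisfaction problems are usually ranked by an exponent. If a short run finds a solution with probability $e^{-\mu N}$, where $N$ is the number of variables, then about $e^{\mu N}$ restarts are needed. Much work on classical and quantum solvers aims at lowering $\mu$.

Bellitti, Ricci-Tersenghi and Scardicchio \cite{BRS} argued that $\mu$ measures an \emph{entropic} barrier: a search succeeds by picking one of very few good directions, and the energy it must climb is secondary. On 3-regular 3-XORSAT they found $\mu\approx0.0835$ for a quasi-greedy search. An optimized version, which runs many independent copies, reached $0.0786$ \cite{Bernaschi}. From simulations of small systems, the authors of Ref.~\cite{BRS} proposed that quantum algorithms meet the same kind of obstacle.

If the barrier belongs to the problem, no choice of short-time dynamics should bring $\mu$ close to zero. For quantum dynamics there is evidence pointing the other way. Boulebnane and Montanaro \cite{BM} studied the Quantum Approximate Optimization Algorithm (QAOA) \cite{QAOA} on random $k$-SAT at the satisfiability threshold. They fitted its exponent by a power of the number $p$ of layers, about $0.69\,p^{-0.32}$ bits per variable for $k=8$. If such a decay continued, circuits of constant depth would solve the problem in time $e^{\epsilon N}$ for every $\epsilon>0$.

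We show that this cannot happen for random $k$-SAT with large $k$, or for 3-regular 3-XORSAT. One positive rate holds for all quantum algorithms with up to $\frac15\log_2N$ sweeps, even with unlimited computation between sweeps (Theorem~\ref{thm:main}). For $k$-SAT this includes depths at which the light cone of a typical qubit covers essentially the whole formula. The range of depths is optimal up to a constant factor. To our knowledge, no depth-independent rate was known for QAOA on these problems.

The proof gives the algorithm the entire formula except for one permutation of wires. We then define an operator that counts the assignments which the algorithm cannot yet distinguish from a given one. A single gate changes this count by at most a polynomial factor, so a successful computation must pass through intermediate values. At such a value there are exponentially many candidates, they lie in a Hamming ball, and very few points of any ball are compatible with the known part of the formula. This mismatch is the barrier.

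\section{Model definition and known results}

Write $h$ for the binary entropy in nats and $|x|$ for Hamming weight. We often use $h(\delta)\ge\delta\ln4$ for $\delta\le1/2$. A formula with $M$ constraints on $k$ variables each has $kM$ \emph{slots}, and $i(s)$ is the variable in slot $s$. The diagonal Hamiltonian $H_P$ counts violated constraints, and $H_F=\sum_i\sigma_i^x$.

In \emph{random $k$-SAT} there are $M=\lfloor\alpha N\rfloor$ clauses, and each slot holds an independent uniform literal. We put $a=2^{-k}\alpha$. For large $k$ the satisfiability threshold is at $a=\ln2-o_k(1)$ \cite{DSS}, while known efficient algorithms reach $a\approx(\ln k)/k$ \cite{CO}.

In \emph{planted 3-regular 3-XORSAT} there are $M=N$ parity checks with three slots each. Every variable has three legs. Legs and slots are matched uniformly, conditioned on no variable entering a check twice. The instance is $Az=b$ over $\mathbb F_2$, where $A$ is the incidence matrix, $b=Az^*$, and $z^*$ is uniform. For QAOA and transverse-field annealing this is gauge equivalent to the choice $b=0$ of Ref.~\cite{BRS}.

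Most rigorous obstructions for such problems come from overlap gaps. They exclude local and low-degree classical algorithms for satisfiability problems \cite{GS,BH}. Combined with light cones, they also limit quantum circuits on sparse optimization problems \cite{FGG,CLSS,CHM}. These arguments rest on stability or concentration estimates that weaken with depth. For example, the tail bound of Ref.~\cite{AM} for a macroscopic deviation at depth $t$ is $e^{-\Omega(N/4^t)}$, which is compatible with $\mu\to0$.

Exponential running times are known for particular classical dynamics, such as the focused random walk on regular XORSAT \cite{Kaski}. Exponentially small annealing gaps in XORSAT are supported by cavity computations and simulations \cite{Jorg,Farhi12}. Exponentially small success below a given QAOA depth has also been proved for oracles designed for that depth \cite{Herman}.

\section{The optimization algorithms}

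\subsection{A broad class of shallow algorithms}

A \emph{sweep} is the unitary that delivers one bit from every variable to all its slots:
\[
|z\rangle|w\rangle\mapsto|z\rangle\,|w\oplus(z_{i(s)})_s\rangle .
\]
Let $P$ be the probability of outputting a solution of a given instance, for any of the following procedures.

\begin{enumerate}
\item[(a)] An algorithm with at most $\frac15\log_2N$ sweeps. Between sweeps it may apply arbitrary quantum operations on any number of qubits. These may depend on the signs of the literals, or on $b$, but not on the map $i(\cdot)$.
\item[(b)] QAOA, which measures the state $\prod_{j=1}^p e^{-i\beta_jH_F}e^{-i\gamma_jH_P}|+\rangle^{\otimes N}$, with $p\le\frac15\log_2N$ and the best angles for the instance.
\item[(c)] Quantum annealing from the ground state of $H_F$ under $\Gamma(t)H_F+J(t)H_P$, for a time $T=o(\sqrt{\ln N})$. The schedules are piecewise continuous, independent of the instance, and satisfy $|\Gamma|,|J|\le1$.
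\end{enumerate}

For $k\ge9$ and $4/k<a\le1$, define $\delta\in(0,1/2)$ and $\mu_k(a)$ by
\begin{equation}\label{eq:rate}
h(\delta)=\frac a2-\frac2k,\quad
\mu_k(a)=\delta\ln4-2h\Big(\frac{2\ln k}{k}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
The following hold in each of the cases (a), (b) and (c), for $N$ large enough.
\begin{enumerate}
\item For random $k$-SAT with $k,a$ fixed as above and any fixed $\mu<\mu_k(a)$, we have $\E P\le e^{-\mu N}$.
\item For planted 3-regular 3-XORSAT, $P\le e^{-N/400}$ with probability $1-e^{-\Omega(N)}$ over the instance.
\end{enumerate}
\end{theorem}

For large $k$ and $a\ge6(\ln k)^3/k$, the inequality $h(u)\le u\ln(e/u)$ gives $\delta\ge2.95(\ln k)^2/k$ and $2h(2\ln k/k)\le4(\ln k)^2/k$. Hence $\mu_k(a)>0$. Densities $a>1$ need no argument, since satisfiability itself is then exponentially unlikely. At the threshold, $\delta\to0.11002\ldots$ as $k\to\infty$, so $\E P\le2^{-0.22N}$ for large $k$.

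In this regime a light cone spreads over the formula in about $(\log_2N)/k$ layers, far fewer than the theorem allows. On the other hand, $\lceil\log_2N\rceil$ classical sweeps can transmit the name of every variable and reveal the formula. So the constant $1/5$ in (a) cannot be raised above $1$.

\subsection{Searching through permuted wires}

Theorem~\ref{thm:main} follows from a statement about arbitrary sets. Let $C\subseteq\{0,1\}^n\times\{0,1\}^n$ be known, and let $\pi$ be uniform in $G=S_n$, acting by $(\pi x)_{\pi(i)}=x_i$. The task is to find $x$ with $(x,\pi x)\in C$. An algorithm may first \emph{read} some values of $\pi$ or $\pi^{-1}$, classically and adaptively. It then makes \emph{queries}
\[
|s\rangle|w\rangle\mapsto|s\rangle|w\oplus\pi s\rangle ,
\]
separated by arbitrary operations that do not otherwise depend on $\pi$.

Let $L_\delta\ge1$ bound, for all $u,v$, the number of $(x,y)\in C$ with $|x\oplus u|\le\delta n$ and $|y\oplus v|\le\delta n$. Thus $\ln L_\delta$ bounds the local entropy of $C$, in the sense of Ref.~\cite{Baldassi}. Nearly constant strings are easy to match, so we also define
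\[
Z_\delta=\E_\pi\#\{x:(x,\pi x)\in C,\ \min(|x|,n-|x|)\le\delta n\}.
\]

\begin{theorem}\label{thm:wires}
Fix $0<\delta'<\delta<1/2$ and a sequence $r_n=o(n)$. For all large $n$ and every $C$, an algorithm with at most $r_n$ reads and $0.45\log_2n$ queries succeeds with probability at most
\[
L_\delta\,4^{-\delta'n}+2Z_\delta .
\]
\end{theorem}

We first remove the reads. Condition on their results. What remains of $\pi$ is a uniform bijection on $n'\ge n-r_n$ points. Keep the pairs in $C$ that agree across the revealed wires, and restrict them to the other wires. At any fixed relative radius below $\delta$, the new set satisfies the bound $L_\delta$, and its $Z$ has mean at most $Z_\delta$. Since $n'/n\to1$, it is enough to treat algorithms without reads, using two parameters strictly between $\delta'$ and $\delta$.

One more query computes $y=\pi x$. We therefore assume that the algorithm makes $R\le0.46\log_2n$ queries and outputs a pair $c=(x,y)$. We defer all measurements to the end and discard from $C$ the pairs with $|x|\ne|y|$. Put
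\[
d=\lceil2n^{0.46}\rceil,\qquad D=(n+1)^{d^2}=e^{o(n/\ln^2n)} .
\]
For numbers or positive operators, $X\lesssim Y$ means $X\le D^{O(1)}Y$.

\subsubsection{The number of candidates as an operator}

We view the state as a function $\psi(\pi)$. It is a unit vector in $L^2(G)\otimes\mathcal H$, where $G$ has the uniform probability measure and $\mathcal H$ is the workspace. Tracking a quantum algorithm by the irreducible representations present in its input register is an idea of Ambainis \cite{Ambainis}, used for random permutations by Rosmanis \cite{Rosmanis}. The facts about representations that we need are in Ref.~\cite{FH}.

Let $F_q$ be the span of the functions $\one[\pi s=s']$ with $s,s'\in\{1,\dots,q\}^n$. By Schur--Weyl duality, $F_q$ is the sum of the isotypic components of $L^2(G)$ whose Young diagrams have at most $q$ rows. Also $F_qF_{q'}\subseteq F_{qq'}$.

A query consists of $n$ CNOT gates, the $i$th from $s_i$ to $w_{\pi(i)}$. The product of any subset of them has matrix elements in $F_2$. Hence the state belongs to $F_{2^R}\otimes\mathcal H$ at all times, even in the middle of a query.

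Let $G_x\cong S_{n-|x|}\times S_{|x|}$ be the stabilizer of $x$. For irreducible representations $\lambda$ of $G$ and $\nu$ of $G_x$, let $P_\lambda$ and $P^x_\nu$ be the isotypic projectors in the group algebra. They commute. Let $m(\lambda,\nu)$ be the multiplicity of $\nu$ in $\lambda$, and define
\[
\kappa(\lambda,\nu)=\binom n{|x|}\frac{\dim\nu}{\dim\lambda},\quad
\kappa_x=\sum_{\lambda,\nu}\kappa(\lambda,\nu)P_\lambda P^x_\nu .
\]
The classical analogue explains this choice. Suppose queries have split the wires into classes of sizes $n_j$, and $x$ has $w_j$ ones in class $j$. Replacing dimensions by multinomial coefficients turns $\kappa$ into $\prod_j\binom{n_j}{w_j}$, the number of strings that look like $x$. So $\ln\kappa_x$ acts as a conditional entropy. Young diagrams are used in a similar way in spectrum estimation and universal coding \cite{KW,Hayashi}.

On $L^2(G)$ we let $\kappa_x$ and $P^x_\nu$ act by right translations. We write $\kappa'_y$ and $Q^y_\nu$ for the operators defined from $G_y$ and left translations. Left and right operators commute.

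If $\lambda$ has at most $d$ rows, then $m(\lambda,\nu)\le D$, because a Littlewood--Richardson tableau is determined by how often each symbol occurs in each row. There are at most $(n+1)^{3d}$ such pairs $(\lambda,\nu)$ with $m(\lambda,\nu)>0$.

For $c=(x,y)$, let $I_c$ be multiplication by $\one[\pi x=y]$.

\begin{lemma}\label{lem:guess}
We have $I_c=I_c\one[\kappa_x=\kappa'_y]$. For $g\in F_d\otimes\mathcal H$ and $\theta>0$,
\[
\|I_c\one[\kappa_x\ge\theta]g\|^2\lesssim\theta^{-1}\|g\|^2 .
\]
\end{lemma}

\begin{proof}
If $\pi x=y$, conjugation by $\pi$ maps $G_x$ onto $G_y$ and preserves the cycle types on zeros and on ones. Thus $I_cP^x_\nu=I_cQ^y_\nu$, and $I_cP^x_\nu Q^y_{\nu'}=0$ for $\nu\ne\nu'$. This gives the first claim.

Write $P_\lambda=(\dim\lambda/n!)\sum_\gamma\chi_\lambda(\gamma)\gamma$. A right translation $\gamma$ satisfies $I_c\gamma I_c=0$ unless $\gamma\in G_x$, in which case it commutes with $I_c$. Restricting the character to $G_x$ gives
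\[
I_cP_\lambda I_c=I_c\sum_\nu\frac{m(\lambda,\nu)}{\kappa(\lambda,\nu)}P^x_\nu .
\]
So $\|I_cP_\lambda P^x_\nu\|^2\le m(\lambda,\nu)/\kappa(\lambda,\nu)$. Now sum over the pairs with at most $d$ rows and $\kappa\ge\theta$.
\end{proof}

\begin{lemma}\label{lem:step}
A single CNOT $V$ of a query connects two eigenspaces of $\kappa_x$ only if their eigenvalues differ by a factor of at most $n^2$. The same holds for $\kappa'_y$.
\end{lemma}

\begin{proof}
Write $V=\sum_j\one[\pi(i)=j]\otimes V_j$. The $j$th term commutes with right translations fixing $i$ and with left translations fixing $j$. These form subgroups of index at most $n$ in $G$, and in $G_x$ or $G_y$ respectively.

An operator commuting with such a subgroup can connect two isotypic components only if their restrictions share an irreducible $\xi$. By Frobenius reciprocity, both irreducibles then have dimension between $\dim\xi$ and $n\dim\xi$. So $\dim\lambda$ and $\dim\nu$ each change by a factor of at most $n$.
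\end{proof}

The next lemma says that when few candidates remain, one fixed measurement locates $x$ within a Hamming ball, up to a subexponential factor. The radius does not depend on $R$, which is why the final rate does not depend on depth. The proof is in Appendix~\ref{app:decode}.

\begin{lemma}\label{lem:decode}
Fix $0<\delta_2<\delta<1/2$. For large $n$, in every irreducible representation with at most $d$ rows, $\sum_u\kappa_u^{-1}\lesssim1$ and, for every $x$,
\[
\one[\kappa_x\le4^{\delta_2n}]\lesssim\sum_{u:\,|u\oplus x|\le\delta n}\kappa_u^{-1}.
\]
\end{lemma}

\subsubsection{The probability of crossing the barrier}

\begin{proof}[Proof of Theorem~\ref{thm:wires}]
Choose $\delta'<\delta_1<\delta_2<\delta$ and put $\Theta=4^{\delta_1n}$. Define
\begin{gather*}
K_x=\one[\kappa_x\le\Theta],\\
\widetilde K_c=\one[\kappa_x\le n^4\Theta]\,\one[\kappa'_y\le n^4\Theta].
\end{gather*}
Apply Lemma~\ref{lem:decode} to the right and left actions. Since these commute, on $F_d$ we get
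\begin{equation}\label{eq:list}
\sum_{c\in C}\widetilde K_c\lesssim L_\delta\sum_{u,v}\kappa_u^{-1}(\kappa'_v)^{-1}\lesssim L_\delta .
\end{equation}

We measure progress by
\[
W(\psi)=\Big(\sum_{c\in C}\|I_cK_x\psi\|^2\Big)^{1/2}.
\]
The initial state does not depend on $\pi$, so $\kappa_x$ acts on it as $\binom n{|x|}$. This exceeds $\Theta$ when $\delta n\le|x|\le(1-\delta)n$. Hence initially $W^2\le Z_\delta$. Unitaries independent of $\pi$ leave $W$ unchanged.

Consider a CNOT $V$ of a query, and put $\Xi_x=[K_x,V]$. Since $V$ commutes with $I_c$,
\[
W(V\psi)\le W(\psi)+\Big(\sum_c\|I_c\Xi_x\psi\|^2\Big)^{1/2}.
\]
Let $J_x=\one[\Theta/n^2\le\kappa_x\le n^2\Theta]$ and $J'_y=\one[\kappa'_y\le n^2\Theta]$. Lemma~\ref{lem:step} gives $\Xi_x=J_x\Xi_xJ_x$, and Lemma~\ref{lem:guess} gives $I_cJ_x=I_cJ_xJ'_y$. Lemma~\ref{lem:step} for both actions gives $J'_y\Xi_x=J'_y\Xi_x\widetilde K_c$. Therefore
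\[
I_c\Xi_x\psi=I_cJ_xg,\qquad g=J'_y\Xi_x\widetilde K_c\psi .
\]
The spectral projectors preserve every $F_q$, and $2^{R+1}\le d$. So $g\in F_d\otimes\mathcal H$, and $\|g\|\le2\|\widetilde K_c\psi\|$. Lemma~\ref{lem:guess} and Eq.~\eqref{eq:list} now yield
\[
\sum_c\|I_c\Xi_x\psi\|^2\lesssim\Theta^{-1}\sum_c\|\widetilde K_c\psi\|^2\lesssim L_\delta/\Theta .
\]
There are $Rn$ such gates. The final state thus satisfies
\[
W(\psi)\le\sqrt{Z_\delta}+D^{O(1)}\sqrt{L_\delta/\Theta}.
\]

Let $\psi_c$ be its component with output $c$. The success probability is $\sum_{c\in C}\|I_c\psi_c\|^2$. Split $\psi_c=K_x\psi_c+(1-K_x)\psi_c$. The first parts contribute at most $W(\psi)$ to the square root of this sum, because output projectors commute with $I_cK_x$. The second parts contribute $\lesssim\Theta^{-1/2}$, by Lemma~\ref{lem:guess} and $\sum_c\|\psi_c\|^2\le1$. The success probability is therefore at most $2Z_\delta+D^{O(1)}L_\delta/\Theta$. Since $D=e^{o(n)}$, the theorem follows.
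\end{proof}

\subsection{The rates for $k$-SAT and XORSAT}

For $k$-SAT, take independent random formulas $\Phi_1,\Phi_2$ with $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ clauses, and a uniform $\pi\in S_N$. The formula $\Phi_1(x)\wedge\Phi_2(\pi x)$ has the law of random $k$-SAT. Here $n=N$, and $C$ is the product of the two solution sets.

For XORSAT we first use the \emph{auxiliary ensemble}, in which the matching is unconditioned and $b$ is uniform and independent of it. Put $n=\lfloor N/20\rfloor$, and cut the edge at the third slot of each of the first $n$ checks. Given all other edges, the bijection $\pi$ from free legs to free slots is uniform. Each $z$ satisfying the uncut checks defines a pair $(x(z),y(z))$. The string $x(z)$ lists the values on the free legs, and $y(z)$ lists the values that the cut checks require in their free slots. Let $C$ be the set of these pairs. If $z$ is a solution, then $(x(z),\pi x(z))\in C$.

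\begin{proposition}\label{prop:cut}
Suppose an algorithm is given everything except $\pi$ and respects the budgets of Theorem~\ref{thm:wires}. For large $N$, uniformly over such algorithms, its mean success probability is at most $e^{-\mu N}$ for $k$-SAT, with any fixed $\mu<\mu_k(a)$. It is at most $e^{-0.00255N}$ in the auxiliary XORSAT ensemble.
\end{proposition}

\begin{proof}
For $k$-SAT take $\delta$ from Eq.~\eqref{eq:rate}. Appendix~\ref{app:count} shows that $L_\delta=k^2e^{2Nh(2\ln k/k)}$ is a valid bound, except with probability $O(e^{-0.8N})$. Since $a\ge2h(\delta)$,
\[
\E Z_\delta\le2e^{Nh(\delta)}(1-2^{-k})^M=O(4^{-\delta N}).
\]
Apply Theorem~\ref{thm:wires} with $\delta'$ close to $\delta$, and note that $\mu_k(a)\le1/2$.

For XORSAT take $\delta=0.05$. Appendix~\ref{app:count} gives a valid $L_\delta$ with $\E L_\delta\le e^{0.0009N}$. Each $z$ is a solution with probability $2^{-N}$ over $b$. Hence $\E Z_\delta$ is at most the probability that $|x(z)|$ deviates from $n/2$ by at least $0.45n$, for uniform $z$. A variable has at most three free legs, so Hoeffding's inequality bounds this by $2e^{-0.135n}$. Now take $\delta'=0.0499$, for which $(\delta'\ln4)/20>0.003458$.
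\end{proof}

In both models a sweep costs two queries: send the bits across $\pi$ into a blank register, use them, and erase them. This also implements $e^{-i\gamma H_P}$ with two queries. Since $0.4\log_2N\le0.45\log_2n$, Proposition~\ref{prop:cut} applies to case (a), and to QAOA with angles independent of the instance.

For case (b) we compare optimal and random angles, as in Ref.~\cite{BMA}. On a fixed instance the success probability is a nonnegative trigonometric polynomial in $2p$ angles, with $N^{O(p)}$ frequencies. No Fourier coefficient exceeds its mean in modulus. Its maximum is therefore at most $N^{O(p)}=e^{o(N)}$ times its mean. So the bounds of Proposition~\ref{prop:cut} hold in case (b), up to a factor $e^{o(N)}$.

\subsection{Quantum annealing}

An ordinary Trotter estimate is too weak for case (c), because the amplitudes of interest are exponentially small. We expand the error exactly and treat each term as an algorithm.

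Divide $[0,T]$ into $p=\lfloor\frac15\log_2N\rfloor$ intervals of length $\tau$, so that $T\tau=o(1)$. Within an interval, let $\beta(t)$ and $\gamma(t)$ be the integrals of $\Gamma$ and $J$ from its left end. Write the propagator as $e^{-i\gamma H_P}e^{-i\beta H_F}U(t)$. Differentiation gives $i\dot U=\sum_jE_j(t)U$, where
\[
E_j=\Gamma e^{i\beta H_F}\big(e^{i\gamma H_P}\sigma^x_je^{-i\gamma H_P}-\sigma^x_j\big)e^{-i\beta H_F}.
\]
The operator $E_j$ depends only on the constraints containing variable $j$. If $j$ occupies $d_j$ slots, then $\|E_j\|\le\tau d_j$. Thus
\[
\sum_jE_j=\tau\sum_s\frac{E_{i(s)}}{\tau d_{i(s)}}
\]
is $\tau$ times a sum of $kM$ contractions indexed by slots.

Expand every $U$ in its Dyson series. A term of order $m$ is a $p$-layer QAOA circuit with $m$ of these contractions inserted. Its slots and times range over a set that does not depend on the instance. The total weight at order $m$ is $\Lambda^m/m!$, where $\Lambda=kMT\tau=o(N)$. For each fixed $\epsilon>0$, the orders above $\epsilon N$ have weight $e^{-\omega(N)}$. We may therefore choose $m_0=o(N)$ so that the orders above $m_0$ have weight at most $e^{-N}$.

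In $k$-SAT, the probability that some $m_0$ variables occupy $\epsilon N$ slots is at most $2^{N+kM}(m_0/N)^{\epsilon N}=e^{-\omega(N)}$. So there is $r=o(N)$ such that, except with probability $e^{-2N}$, every $m_0$ variables occupy at most $r$ slots. In XORSAT this always holds with $r=3m_0$.

On this event, $O(m_0+r)$ reads determine all the contractions in any one term of order at most $m_0$. An algorithm can make these reads, aborting if it exceeds the budget, and run the circuit with each contraction replaced by a unitary dilation. Its success probability is at least the squared norm of the term's projection onto solutions.

Let $e^{-\mu N}$ denote the relevant bound of Proposition~\ref{prop:cut}. The triangle inequality in $L^2$ over instances gives
\[
\sqrt{\E P}\le e^{\Lambda}e^{-\mu N/2}+2e^{-N}.
\]
So those bounds also hold in case (c), up to a factor $e^{o(N)}$.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
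Part 1 follows because $\mu<\mu_k(a)$ is arbitrary. For part 2, Markov's inequality shows that $P>e^{-N/400}$ has probability at most $e^{-cN}$ in the auxiliary ensemble, for some $c>0$.

Given $A$, the planted law of $b$ has density at most $|\ker A|$ with respect to the uniform law. Appendix~\ref{app:count} gives $\E|\ker A|\le N^{O(1)}$. Splitting at $|\ker A|=e^{cN/2}$ bounds the planted probability by $N^{O(1)}e^{-cN/2}$. Finally, the configuration model has no repeated edge with probability bounded away from zero, so conditioning costs a constant factor.
\end{proof}

\section{Conclusions}

For the shallow algorithms and the two ensembles considered here, the quantum entropic barrier proposed in Ref.~\cite{BRS} exists in a precise sense. Its height is bounded below by a quantity that depends only on the problem. When that bound is positive, restarting takes exponential time at a rate independent of the depth, and standard amplitude amplification can at best halve the rate. Theorem~\ref{thm:wires} uses no energy function and applies to any problem that can be cut into known parts of small local entropy.

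The result has three limitations. Equation~\eqref{eq:rate} gives a positive rate at the threshold only for $k$ of order $10^3$ or more, so it does not decide the case $k=8$ fitted in Ref.~\cite{BM}. The XORSAT constant $1/400$ is far below the measured exponents, and we have not optimized it. Finally, we prove nothing about single runs of polynomial or exponential length.

\appendix

\section{From few candidates to a Hamming ball}\label{app:decode}

We prove Lemma~\ref{lem:decode}. Fix $\lambda$ with at most $d$ rows, realized as a subrepresentation of $(\mathbb C^d)^{\otimes n}$.

The sum of $\kappa_u^{-1}$ over strings of a given weight commutes with $G$, so it is a scalar. Taking the trace shows that this scalar is $\sum_\nu m(\lambda,\nu)$. This proves the first claim.

The operator $Y=\sum_{|u\oplus x|\le\delta n}\kappa_u^{-1}$ commutes with $G_x$. Hence $\lambda$ splits orthogonally into irreducible $G_x$-modules on which both $Y$ and $\kappa_x$ are scalars. Take one, of type $\nu$, with $\kappa(\lambda,\nu)\le4^{\delta_2n}$. Let $\Pi$ be its projector and $\sigma=\Pi/\dim\nu$. It suffices to prove
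\begin{equation}\label{eq:goal}
\Tr\sigma Y\ge1/(4D^2).
\end{equation}

\emph{Step 1: a product state.} We use the symmetric purification argument of Ref.~\cite{CKR}. Since $\sigma$ commutes with $G_x$, its canonical purification lies in
\[
\mathrm{Sym}^{n-|x|}(\mathbb C^{d^2})\otimes\mathrm{Sym}^{|x|}(\mathbb C^{d^2}).
\]
Each factor has dimension at most $D$, and its normalized projector is an average of pure tensor powers. So some product of two tensor powers has overlap at least $1/D$ with the purification. Taking partial traces gives states $\rho_0,\rho_1$ on $\mathbb C^d$ such that $\rho_x=\bigotimes_i\rho_{x_i}$ has root fidelity at least $1/D$ with $\sigma$.

Monotonicity of fidelity under measurement gives $\Tr\rho_x\Pi\ge D^{-2}$. For $0\le B\le1$ it also gives $1/D\le\sqrt{\Tr\sigma B}+\sqrt{\Tr\rho_x(1-B)}$. Hence
\begin{equation}\label{eq:transfer}
\Tr\rho_x(1-B)\le\frac1{4D^2}\ \Longrightarrow\ \Tr\sigma B\ge\frac1{4D^2}.
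\end{equation}

\emph{Step 2: its entropies.} Let $S$ be the von Neumann entropy and fix a small $\epsilon>0$. If $j$ is drawn from a distribution $(r_j)$ on $d$ points, then $\Pr(-\ln r_j>\ln d+t)\le e^{-t}$. By Bernstein's inequality, a sum of $n$ independent variables of this form deviates from its mean by $\epsilon n$ with probability at most $\zeta=2e^{-c\epsilon^2n/\ln^2n}$. This is eventually smaller than any fixed power of $1/D$.

The eigenvalues of $\rho_x$ above $e^{-S(\rho_x)+\epsilon n}$ thus have total mass at most $\zeta$. Therefore $D^{-2}\le e^{-S(\rho_x)+\epsilon n}\dim\nu+\zeta$, and
\begin{equation}\label{eq:S1}
S(\rho_x)\le\ln\dim\nu+\epsilon n+o(n).
\end{equation}

Put $q=|x|/n$, $\tau_0=(1-q)\rho_0$, $\tau_1=q\rho_1$ and $\bar\rho=\tau_0+\tau_1$. Let $B$ project onto the eigenvalues of $\bar\rho^{\otimes n}$ that are at least $e^{-nS(\bar\rho)-\epsilon n}$. It commutes with $G$ and has rank at most $e^{nS(\bar\rho)+\epsilon n}$.

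The state $\bar\rho^{\otimes n}$ is a mixture in which the permutations of $\rho_x$ have total weight at least $1/(n+1)$. So $\Tr\rho_x(1-B)\le(n+1)\zeta$, and Eq.~\eqref{eq:transfer} applies. The $G$-average of $\sigma$ is maximally mixed on $\lambda$, so $\Tr\sigma B\le\operatorname{rank}B/\dim\lambda$. It follows that
\begin{equation}\label{eq:S2}
nS(\bar\rho)\ge\ln\dim\lambda-\epsilon n-o(n).
\end{equation}

The conditional entropy of one bit given its $d$-level system is $H=h(q)+S(\rho_x)/n-S(\bar\rho)$. Equations~\eqref{eq:S1} and \eqref{eq:S2} give
\begin{equation}\label{eq:H}
H\le\delta_2\ln4+2\epsilon+o(1).
\end{equation}

\emph{Step 3: guessing one bit.} The least error in guessing the bit is
\[
e_*=\min_{0\le B\le1}\big[\Tr\tau_0B+\Tr\tau_1(1-B)\big].
\]
We need $H\ge e_*\ln4$, the quantum form of an inequality of Hellman and Raviv \cite{HR}. Frenkel \cite{Frenkel} proved that for positive semidefinite matrices the relative entropy $S(\tau\|\rho)=\Tr\tau(\ln\tau-\ln\rho)$ equals
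\[
\Tr(\tau-\rho)+\int_{-\infty}^{\infty}\frac{\Tr((1-t)\tau+t\rho)_-}{|t|(t-1)^2}\,dt ,
\]
where $X_-\ge0$ is the negative part of $X$. For $\tau=\tau_0$ and $\rho=\bar\rho$, only $t=-s<0$ contributes, and
\[
-S(\tau_0\|\bar\rho)=\int_0^\infty\frac{s\Tr\tau_1-\Tr(s\tau_1-\tau_0)_+}{s(1+s)^2}\,ds .
\]
The numerator is $\min_B[\Tr\tau_0B+s\Tr\tau_1(1-B)]$, which is at least $e_*\min(1,s)$. The integral is therefore at least $e_*\ln2$. The same holds for $\tau_1$, and $H=-S(\tau_0\|\bar\rho)-S(\tau_1\|\bar\rho)$. So $H\ge e_*\ln4$. By Eq.~\eqref{eq:H}, $e_*\le\delta-\epsilon$ if $\epsilon$ is small enough and $n$ is large.

\emph{Step 4: comparison with $\kappa^{-1}$.} Let $(B_0,B_1)$ be an optimal measurement, and put $B_u=\bigotimes_iB_{u_i}$. On $\rho_x$ the errors are independent across sites. By Hoeffding's inequality, $|u\oplus x|>\delta n$ has probability at most $e^{-2\epsilon^2n}$. Equation~\eqref{eq:transfer} gives
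\[
\sum_{|u\oplus x|\le\delta n}\Tr\sigma B_u\ge1/(4D^2).
\]

Compress each $B_u$ to $\lambda$. The compressed operators are positive, sum to the identity, and are permuted by $G$. So each has trace at most $\dim\lambda/\binom n{|u|}$. The compressed $B_u$ also commutes with $G_u$, so on the $\nu'$-isotypic component its eigenvalues have multiplicity at least $\dim\nu'$. These eigenvalues are thus at most $1/\kappa(\lambda,\nu')$. The compressed $B_u$ is therefore at most $\kappa_u^{-1}$, which proves Eq.~\eqref{eq:goal}. \qed

\section{Counting solutions in a ball}\label{app:count}

\subsection{Random $k$-SAT}

We use a first moment over tuples, as in Ref.~\cite{GS}. Put $\varrho=2\ln k/k\le1/2$, and fix $k$ strings at pairwise distances above $\varrho N$. A random clause is violated by any one of them with probability $2^{-k}$. It is violated by any given two with probability at most $2^{-k}(1-\varrho)^k\le2^{-k}k^{-2}$. By the second moment inequality, at least one violates it with probability at least $2^{-k}k^2/(k+1)$.

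The expected number of pairs consisting of a ball of radius $\delta N$ and such a tuple of solutions of $\Phi_1$ inside it is thus at most
\[
O(1)\exp\Big\{N\Big[\ln2+kh(\delta)-\frac a2\frac{k^2}{k+1}\Big]\Big\}.
\]
By Eq.~\eqref{eq:rate} the bracket is at most $\ln2-2+1/2<-0.8$.

If there is no such tuple, a maximal separated subset of the solutions in any ball has fewer than $k$ points. The ball then contains at most $ke^{Nh(\varrho)}$ solutions. The same argument applies to $\Phi_2$, and the product is the stated $L_\delta$.

\subsection{3-regular 3-XORSAT}

We work in the auxiliary ensemble with $\delta=0.05$. By taking differences of assignments, we may choose $L_\delta$ to be the number of $z$ that satisfy the uncut checks with $b=0$ and have $|x(z)|,|y(z)|\le n/10$. We bound its mean by Gallager's method \cite{Gallager}.

The zero vector contributes $1$ and the all-ones vector contributes $0$. A vector of weight $\omega N$, with $0<\omega<1$, induces a uniform pattern of weight $3\omega N$ on the slots. For $t>0$ and $0<v\le1$, the number of admissible patterns is at most
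\[
t^{-3\omega N}(1+3t^2)^{N-n}\big[(1+t^2+2vt)(1+vt)v^{-1/5}\big]^n .
\]
Here $v$ marks the ones of $y$ and of $x$. We multiply by
\[
\binom N{\omega N}\Big/\binom{3N}{3\omega N}\le(3N+1)e^{-2Nh(\omega)},
\]
and choose $t=r^2$ with $r^3=\omega/(1-\omega)$. Up to polynomial factors, this weight contributes at most $e^{N\phi(r)}$, where
\begin{align*}
\phi(r)&=s(r)+\frac1{20}\ln\frac{(1+r^4+2vr^2)(1+vr^2)}{v^{1/5}(1+3r^4)},\\
s(r)&=\ln\frac{1+3r^4}{(1+r^3)^2}.
\end{align*}
Define
\begin{gather*}
f_1=\frac{r^3}{(1+r^3)^2},\qquad f_2=(1-r)^2(2+r),\\
f_3=\frac{1-r^4}{1+3r^4}.
\end{gather*}
Then $s=\ln(1-f_1f_2)\le-f_1f_2\le0$. The same count without a cut therefore gives $\E|\ker A|\le N^{O(1)}$. On $[0,1]$ the function $f_1$ increases, while $f_2$ and $f_3$ decrease. We show that a suitable $v$ always gives $\phi\le0.00087$.

For $r\le1/2$ take $v=1$, so that $\phi\le0.15r^2-f_1f_2$. On $[0,0.4]$ we have $f_1f_2\ge0.76r^3$, and $0.15r^2-0.76r^3\le0.00087$. On $[0.4,0.5]$ we have $f_1f_2\ge0.49r^3$, so $\phi<0$.

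For $r\ge1/2$ take $v=1/9$. Using $2r^2\le1+r^4$ and $(10/9)^29^{1/5}<2e^{-0.04}$, we get
\[
\phi\le s+\frac1{20}\Big[\ln\frac{2(1+r^4)(0.9+0.1r^2)}{1+3r^4}-0.04\Big].
\]
For $r\ge1$ this is negative, because $s\le0$ and
\begin{multline*}
(1+r^3)^2-2(1+r^4)(0.9+0.1r^2)\\
=0.6r^3f_2+0.8(r^3-1)+0.2(r^6-r^2)\ge0 .
\end{multline*}
On an interval $[r_-,r_+]\subseteq[1/2,1]$, monotonicity gives
\[
\phi\le\frac{f_3(r_-)-0.04}{20}-f_1(r_-)f_2(r_+).
\]
Take the breakpoints $0.5$, $0.6$, $0.7$, $0.8$, $0.85$, $0.9$, $0.93$, $0.95$ and $1$. The eight bounds, rounded up in units of $10^{-4}$, are
\[
-36,\ -61,\ -12,\ -31,\ 5,\ 3,\ 1,\ 7 .
\]
Summing over weights gives $\E L_\delta\le e^{0.0009N}$ for large $N$.

\end{document}
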